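\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\snr}{\mathsf{SNR}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vol}{\operatorname{Vol}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}

\title{A Short Proof of the Capacity Theorem for Symmetric Quadratically Constrained Two-way Adversarial Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

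\begin{document}
\maketitle

\begin{abstract}
Two users, each of power $P$, exchange messages over a real additive channel. A jammer of power $N$ sees the sum of their codewords before he chooses his signal. The encoders are nonadaptive and share no randomness, and the error probability is averaged over the messages. Zhang, Vatedka and Jaggi bounded the capacity of this channel by the positive part of $\frac12\log(\frac12+\frac PN)$, and came within $\delta$ of this bound when $P/N$ exceeds a threshold that grows as $\delta\to0$. We give a short, self-contained proof of both results. The decoder uses one fixed linear estimate and learns nothing about the attack, and the converse is a comparison of volumes. The proof also gives more: the capacity is exactly $\frac12\log(\frac12+\frac PN)$ for all $P/N>3/2$, and it is zero for all $P/N<3/2$. The single point $P/N=3/2$ remains open.
\end{abstract}

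\section{Introduction}

Alice and Bob talk to each other at the same time over a shared wireless medium. Each sends a codeword of length $n$ and energy at most $nP$, and the medium adds the two. A jammer, James, knows the code and hears the entire sum. He then adds a signal of energy at most $nN$. Each user has to work out the other's message from the corrupted sum and his or her own codeword. This is the $(P,N)$ quadratically constrained two-way adversarial channel of Zhang, Vatedka and Jaggi~\cite{ZVJ}, whose main theorem identifies $\frac12\log(\frac12+\frac PN)$ as its capacity in the regime of large $P/N$.

In this paper we prove that theorem by a much shorter route. The deepest probabilistic tool we quote is McDiarmid's inequality. The argument works whenever $P/N>3/2$, and we show that no positive rate is achievable when $P/N<3/2$.

The model is an arbitrarily varying channel in the sense of Blackwell, Breiman and Thomasian~\cite{BBT}. With a single sender, the answer depends on how much the jammer sees. A jammer who knows the codeword leads to a sphere packing problem~\cite{Bla}. For a jammer who sees nothing, Csisz\'ar and Narayan~\cite{CN} proved that the capacity is $\frac12\log(1+\frac PN)$ if $P>N$, and that it drops to zero otherwise. Jammers with a noisy view of the codeword, called myopic, were studied by Sarwate~\cite{Sar} and by Zhang, Vatedka, Jaggi and Sarwate~\cite{ZVJS}.

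Apart from~\cite{ZVJ}, the closest work is that of Jaggi and Langberg~\cite{JL} on the two-way problem over finite fields. They introduced the plan of randomly expurgating a list-decodable linear code, so that many pairs of codewords have the same sum and James cannot tell which pair was sent. The plan was carried over to lattices in~\cite{ZVJ}, and we follow it too.

\section{Overview of results and techniques}

\subsection{Overview of results}

Write $\snr=P/N$, and let $C_A$ and $C_B$ be the capacities of the two users, as defined in Sec.~\ref{sec:model}.

\begin{theorem}[Achievability]\label{thm:ach}
If $\snr>3/2$, then for every $\delta>0$ the two users can simultaneously achieve the rate $\frac12\log(\frac12+\snr)-\delta$, with deterministic encoders and a common codebook.
\end{theorem}

\begin{theorem}[Converse]\label{thm:conv}
For every $\snr>0$ we have $C_A,C_B\le\left[\frac12\log(\frac12+\snr)\right]^+$, even with stochastic encoders.
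\end{theorem}

\begin{corollary}[Capacity]\label{cor:cap}
If $\snr>3/2$, then $C_A=C_B=\frac12\log(\frac12+\snr)$.
\end{corollary}

These statements contain Theorems 1 and 2 and Corollary 3 of~\cite{ZVJ}. There, achievability requires $\snr>g(\delta)$, where $g(\delta)\to\infty$ as $\delta\to0$, and replacing $g(\delta)$ by an absolute constant is left as an open problem. Our last result shows that the constant $3/2$ cannot be lowered. It improves the threshold $4/3$ in \cite[Theorem 5]{ZVJ}, and it is not needed for Corollary~\ref{cor:cap}.

\begin{theorem}[Converse, zero rate]\label{thm:zero}
If $\snr<3/2$, then $C_A=C_B=0$, even with stochastic encoders.
\end{theorem}

All our results concern the symmetric channel, as do the proofs in~\cite{ZVJ}. We do not treat the extensions to unequal powers that are stated there without proof.

\subsection{Overview of proof techniques and related work}

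\subsubsection{Techniques for the upper bound}
As in~\cite{Sar,ZVJS,ZVJ}, James shrinks the signal and adds independent noise. In~\cite{ZVJ} this attack has to respect the power constraint with probability tending to one, which calls for a study of the empirical properties of capacity-achieving codes. We only ask for a constant probability, which Markov's inequality provides. This is enough, because the classical sphere packing argument shows that the unconstrained attack defeats the decoder almost always.

For Theorem~\ref{thm:zero} the noise is replaced by a fresh codeword. Such symmetrization attacks come from~\cite{CN,ZVJS,ZVJ}, and we claim no novelty for their form. We use the scale factor $2/3$ where \cite{ZVJ} uses $1/2$.

\subsubsection{Techniques for the lower bound}
From~\cite{JL,ZVJ} we keep the random expurgation and its analysis by a concentration inequality. Three changes shorten the proof.
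\begin{itemize}
\item \emph{A fixed linear estimate.} The decoder of~\cite{ZVJ} estimates the component of the attack along the sum, and then estimates a decoding radius. Much of the analysis there tracks the errors of these estimates. We use the same linear estimate of the codeword and the same radius against every attack. Our weight $2P/(2P+N)$ also appears, with the same rate, in the work of Wilson, Narayanan, Pfister and Sprintson~\cite{WNPS} on relaying under Gaussian noise, which builds on~\cite{EZ}.
\item \emph{A symmetric decoding test.} Concentration requires that few words can be confused with a given codeword, and also that a given word can be confused with few codewords. The second property is called reverse list decoding in~\cite{ZVJS} and goes back to~\cite{DJL}. Our test defines an undirected graph, so one degree bound gives both.
\item \emph{One counting estimate.} Every geometric step is a count of lattice points in a ball, with only a subexponential loss (Lemma~\ref{lem:lattice}). Covering radii play no role. We prove the estimate by the linear independence argument of Zyablov and Pinsker~\cite{ZP}. List decodability of such lattices was shown in~\cite{ZV}. Much sharper counts are known~\cite{ORW,Lund}, but we do not need them.
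\end{itemize}

\section{Organization of the paper}

Secs.~\ref{sec:notation}--\ref{sec:model} contain the notation, three preliminary facts and the model. Sec.~\ref{sec:intuition} motivates the decoder. Theorem~\ref{thm:ach} is proved in Sec.~\ref{sec:ach}, and Theorems~\ref{thm:conv} and~\ref{thm:zero} are proved in Sec.~\ref{sec:conv}. Sec.~\ref{sec:end} lists what remains open.

\section{Notation}\label{sec:notation}

Logarithms are binary and $[a]^+=\max\{a,0\}$. The norm $\norm{\cdot}$ is Euclidean, and $\cB(u,t)$ is the closed ball in $\mathbb R^n$ with center $u$ and radius $t$. Asymptotic notation refers to $n\to\infty$ with all other parameters fixed. We use the fine grid $\Gamma=\frac1n\mathbb Z^n$, and we put $K=n^n\vol(\cB(0,1))$.

\section{Preliminaries}

\noindent\textbf{Probability.}

\begin{lemma}[McDiarmid's inequality~\cite{McD}]\label{lem:mcd}
Let $F$ be a function of finitely many independent random variables. Suppose that changing the $i$-th variable changes $F$ by at most $\lambda_i$. Then $\Pr[F>\E F+t]\le\exp(-2t^2/\sum_i\lambda_i^2)$ for all $t>0$.
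\end{lemma}

\noindent\textbf{Geometry.}

\begin{fact}\label{fact:cap}
If $\norm e\le1$ and $0<h<t$, then $\{x\in\cB(0,t):|\ip xe|>h\}$ is covered by two balls of radius $\sqrt{t^2-h^2}$.
\end{fact}
\begin{proof}
We may assume $\norm e=1$. If $\pm\ip xe>h$, then $\norm{x\mp he}^2\le t^2-2h^2+h^2$.
\end{proof}

The cubes of side $1/n$ centered at the points of $\Gamma$ tile $\mathbb R^n$, and each lies within distance $1/(2\sqrt n)$ of its center. Comparing volumes, we get for all $u$ and all $t\ge1/(2\sqrt n)$ that
\begin{equation}\label{eq:grid}
K\Bigl(t-\frac1{2\sqrt n}\Bigr)^n\le|\Gamma\cap\cB(u,t)|\le K\Bigl(t+\frac1{2\sqrt n}\Bigr)^n .
\end{equation}

\begin{lemma}[Lattice points in balls]\label{lem:lattice}
Fix $r\in(0,1)$. For all large $n$ there are a lattice $\Lambda\subseteq\Gamma$ and a number $1\le L\le2^{o(n)}$ such that
\begin{enumerate}
\item[(i)] for $r\le t\le2$, every ball of radius $t$ contains at most $L(t/r)^n$ points of any translate of $\Lambda$;
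\item[(ii)] some coset of $\Lambda$ in $\Gamma$ has at least $r^{-n}/L$ points in $\cB(0,1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take a prime $q\in(6n,12n]$ and let $\ell=\lceil\sqrt n\,\rceil$. Let $k$ be the integer with $Kr^n\le q^k<qKr^n$. It is positive for large $n$, since $K\ge(2\sqrt n)^n$. For $x\in\Gamma$ write $\bar x=nx\bmod q\in\mathbb F_q^n$. Choose $H\in\mathbb F_q^{k\times n}$ uniformly at random and set
\[
\Lambda=\{x\in\Gamma:H\bar x=0\},\qquad L=q^{2\ell}\bigl(q^\ell+e^{\sqrt n/r}\bigr)=2^{O(\sqrt n\log n)}.
\]

Let $\cT$ be the set of grid points in a ball of radius at most $3$ centered at a grid point. As $q>6n$, the map $x\mapsto\bar x$ is injective on $\cT$. Condition on the event that some given points, fewer than $\ell$ in number, lie in $\Lambda$. At most $q^\ell$ points of $\cT$ have residues in the span of their residues. Every other point of $\cT$ lies in $\Lambda$ with conditional probability $q^{-k}$. Summing over one point at a time gives
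\[
\E\,|\Lambda\cap\cT|^\ell=\sum_{x_1,\dots,x_\ell\in\cT}\Pr[x_1,\dots,x_\ell\in\Lambda]\le\bigl(q^\ell+|\cT|q^{-k}\bigr)^\ell .
\]
By Markov's inequality, the bound
\begin{equation}\label{eq:count}
|\Lambda\cap\cT|\le q^{2\ell}\bigl(q^\ell+|\cT|q^{-k}\bigr)
\end{equation}
fails with probability at most $q^{-2\ell^2}\le q^{-2n}$. Squared distances in $\Gamma$ are multiples of $n^{-2}$. So, up to translation by $q\Gamma\subseteq\Lambda$, there are at most $q^n(9n^2+1)<q^{2n}$ sets $\cT$. We can therefore fix $H$ so that \eqref{eq:count} holds for all of them.

Given a ball of radius $t\in[r,2]$, move its center to a nearest grid point and increase its radius by $1/(2\sqrt n)$. The new ball contains the old one. By \eqref{eq:grid} it has at most $K(t+1/\sqrt n)^n\le q^k(t/r)^ne^{\sqrt n/r}$ grid points. Now \eqref{eq:count} gives (i) for $\Lambda$, and hence for its translates.

Finally, $\Lambda$ has at most $q^k$ cosets in $\Gamma$. By \eqref{eq:grid}, one of them has at least $Ke^{-\sqrt n}q^{-k}\ge r^{-n}/L$ points in $\cB(0,1)$.
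\end{proof}

\section{Problem formulation}\label{sec:model}

We divide all signals by $\sqrt{nP}$ and put $\nu=N/P=1/\snr$. Alice and Bob hold independent uniform messages. A user with $M$ possible messages has rate $\frac1n\log M$. Alice encodes her message as $x\in\cB(0,1)$, and Bob encodes his as $y\in\cB(0,1)$. The encoders do not use the received signals. They are called stochastic if they use independent private randomness.

James knows the code and observes $z=x+y$. As functions of $z$ he chooses $s_A,s_B\in\cB(0,\sqrt\nu)$. Alice receives $z+s_A$ and Bob receives $z+s_B$. Each decodes the other's message from the received vector and his or her own message and codeword. Our proofs apply whether or not James is required to take $s_A=s_B$.

The error probability of a decoder is averaged over the messages and the encoding, and maximized over James' strategies. A randomized strategy is a mixture of deterministic ones, so allowing it changes nothing. A pair of rates is achievable if a sequence of codes attains at least these rates in the limit, with both error probabilities tending to zero. The capacities $C_A$ and $C_B$ are the suprema of the two coordinates over all achievable pairs.

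\section{A linear decoding rule: intuition}\label{sec:intuition}

This section is only motivation, and the proofs do not rely on it. Bob has two noisy views of $z$, namely the received vector $w=z+s$ and twice his own codeword, $2y=z-(x-y)$. The two errors have energy at most $\nu$ and about $2$. If the sum tells James little about the direction of $x-y$, then the errors are nearly orthogonal, whatever $s$ he picks. So Bob can average the two views with fixed weights $1-c$ and $c$, and subtract $y$. This estimates $x$ with error
\begin{equation}\label{eq:estimate}
\bigl[(1-c)w-(1-2c)y\bigr]-x=(1-c)(w-x-y)-c(x-y).
\end{equation}
The energy of the error is at most about $(1-c)^2\nu+2c^2$. The minimum of this expression over $c$ is $(\frac12+\snr)^{-1}$, which accounts for the rate.

\section{Achievability}\label{sec:ach}

Assume $\nu<2/3$, and put
\[
c=\frac{\nu}{2+\nu}<\frac14,\qquad D=(1-c)^2\nu+2c^2=\frac{2\nu}{2+\nu}=\frac1{\frac12+\snr}<\frac12 .
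\]
Fix $\eps>0$ so small that the radius $r=(D+2\sqrt\eps)^{1/2}$ satisfies
\begin{equation}\label{eq:r}
r^2\le\frac{1-\eps}2 .
\end{equation}
This forces $\eps<1/16$, so $\nu+\eps<1$. We construct codes of rate at least $\log(1/r)-o(1)$ with vanishing error probability. Theorem~\ref{thm:ach} then follows by letting $\eps\to0$.

\subsection{Code design}

Take $\Lambda$ and $L$ from Lemma~\ref{lem:lattice}. Let $\cV$ be the intersection of $\cB(0,1)$ with the coset in part (ii), so that $|\cV|\ge r^{-n}/L$. Keep each point of $\cV$ independently with probability $p=1/(nL)$. The surviving points form the codebook $\cC$ of both users.

For $w\in\Gamma$, let $\cG_w$ be the graph on $\cV$ in which two distinct points $x,y$ are adjacent if
\begin{equation}\label{eq:edge}
\norm{(1-c)(w-x-y)\pm c(x-y)}\le r\quad\text{for both signs.}
\end{equation}
This condition is symmetric in $x$ and $y$. By the identity \eqref{eq:estimate}, all neighbors of $y$ lie in one ball of radius $r$. Hence \emph{every vertex of $\cG_w$ has degree at most $L$}.

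To decode, a user rounds the received vector to a nearest point $w\in\Gamma$, with a fixed rule for ties. If the user's own codeword has exactly one $\cG_w$-neighbor in $\cC$, that neighbor is the output. Otherwise the user declares an error.

Since $z\in\Gamma$, the rounded vector is $w=z+s$, where $s$ is a function of $z$ which, for large $n$, takes values in the finite set
\[
\cS=\Gamma\cap\cB(0,\sqrt{\nu+\eps}\,).
\]

\subsection{Sumset property}

Call an ordered pair $(x,y)\in\cV^2$ \emph{typical} if $x\ne y$ and $|\ip xy|\le\eps$. A typical pair has $\norm{x\pm y}^2\le2+2\eps$. Let $\cZ$ be the set of sums of typical pairs, and let $\cP_z$ be the set of typical pairs with sum $z$. Put
\[
\theta=2L^4(1-\eps^2)^{n/2}=2^{-\Omega(n)},\qquad b=2L\Bigl(\frac{1-\eps}{2r^2}\Bigr)^{n/2}.
\]

\begin{lemma}\label{lem:sumset}
The following hold.
\begin{enumerate}
\item[(a)] At most $\theta|\cV|^2$ pairs in $\cV^2$ have $|\ip xy|>\eps$.
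\item[(b)] $|\cZ|\le b|\cZ|\le\theta|\cV|^2$.
\item[(c)] For all $z\in\cZ$ and $s\in\cS$, at most $b$ pairs in $\cP_z$ are nonadjacent in $\cG_{z+s}$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{eq:r}, all the radii below lie in $[r,2]$, so Lemma~\ref{lem:lattice}(i) applies. Recall also that $r^{-n}\le L|\cV|$.

(a) Fix $y$. By Fact~\ref{fact:cap}, the points $x$ in question lie in two balls of radius $\sqrt{1-\eps^2}$. There are at most $2L(1-\eps^2)^{n/2}r^{-n}\le\theta|\cV|$ of them.

(b) We have $b\ge1$ by \eqref{eq:r}. The set $\cZ$ lies in a translate of $\Lambda$ and in $\cB(0,\sqrt{2+2\eps})$, so $|\cZ|\le L(2+2\eps)^{n/2}r^{-n}$. Thus $b|\cZ|\le2L^2(1-\eps^2)^{n/2}r^{-2n}\le\theta|\cV|^2$.

(c) Let $(x,y)\in\cP_z$. If $|\ip{x-y}{s}|\le2\sqrt\eps$, then
\[
\norm{(1-c)s\pm c(x-y)}^2\le(1-c)^2(\nu+\eps)+c^2(2+2\eps)+4c(1-c)\sqrt\eps\le D+\eps+\sqrt\eps\le r^2,
\]
so $x$ and $y$ are adjacent. Otherwise Fact~\ref{fact:cap}, with $e=s$, puts $x-y$ in one of two fixed balls of radius $\sqrt{2-2\eps}$. Then $x=\frac12z+\frac12(x-y)$ lies in one of two fixed balls of radius $\sqrt{(1-\eps)/2}$. There are at most $b$ such points $x$, and $x$ determines the pair.
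\end{proof}

\subsection{Expurgation}

For $z\in\cZ$ and $s\in\cS$, say that $(x,y)\in\cP_z$ \emph{fails} if $x,y\in\cC$ but the set of $\cG_{z+s}$-neighbors of $y$ in $\cC$ is not $\{x\}$. Let $F_{z,s}$ be the number of failing pairs.

\begin{lemma}\label{lem:expurgation}
With probability $1-o(1)$ over $\cC$, for all $z\in\cZ$ and $s\in\cS$,
\[
F_{z,s}\le p^2b+\frac{p^2}{n}|\cP_z|+n(L+2)\sqrt{|\cP_z|}.
\]
\end{lemma}
\begin{proof}
Fix $z$ and $s$. A nonadjacent pair fails with probability $p^2$. An adjacent pair fails only if $x$, $y$ and a third point adjacent to $y$ all survive. This has probability at most $Lp^3=p^2/n$. So $\E F_{z,s}\le p^2b+p^2|\cP_z|/n$ by Lemma~\ref{lem:sumset}(c).

Say that a point $v\in\cV$ \emph{affects} the pair $(x,y)$ if $v$ is $x$, $y$ or a neighbor of $y$. Let $\lambda_v$ be the number of pairs in $\cP_z$ that $v$ affects. Changing whether $v$ survives changes $F_{z,s}$ by at most $\lambda_v$.

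Each pair is affected by at most $L+2$ points, so $\sum_v\lambda_v\le(L+2)|\cP_z|$. Moreover $\lambda_v\le L+2$, since $v$ has at most $L$ neighbors and a pair in $\cP_z$ is determined by either of its entries. Hence $\sum_v\lambda_v^2\le(L+2)^2|\cP_z|$. By Lemma~\ref{lem:mcd}, the stated bound is violated with probability at most $e^{-2n^2}$.

Both $\cZ$ and $\cS$ lie in $\Gamma\cap[-2,2]^n$, so there are at most $(4n+1)^{2n}$ choices of $(z,s)$. A union bound finishes the proof.
\end{proof}

\subsection{Bounding the probability of error}

\begin{proof}[Proof of Theorem~\ref{thm:ach}]
The mean of $|\cC|$ is $p|\cV|\ge r^{-n}2^{-o(n)}$, which is exponentially large. By Chebyshev's inequality, $|\cC|\ge p|\cV|/2$ with probability $1-o(1)$. By Lemma~\ref{lem:sumset}(a), the expected number of atypical pairs in $\cC^2$ is at most $\theta p^2|\cV|^2+p|\cV|$. By Markov's inequality, their number is at most $p^2|\cV|^2/n$ with probability $1-o(1)$. Fix a codebook with these two properties and the one in Lemma~\ref{lem:expurgation}. Its rate is at least $\log(1/r)-o(1)$.

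A strategy for James against Bob assigns one $s\in\cS$ to each sum $z$. The number of pairs in $\cC^2$ on which Bob errs is therefore at most
\[
\frac{p^2|\cV|^2}{n}+\sum_{z\in\cZ}\max_{s\in\cS}F_{z,s}
\le\frac{2p^2|\cV|^2}{n}+p^2b|\cZ|+n(L+2)\sqrt{|\cZ|}\,|\cV| .
\]
Here we used $\sum_z|\cP_z|\le|\cV|^2$ and the Cauchy--Schwarz inequality. Divide by $|\cC|^2\ge p^2|\cV|^2/4$ and apply Lemma~\ref{lem:sumset}(b). Bob's error probability is at most
\[
\frac8n+4\theta+\frac{4n(L+2)}{p^2}\sqrt\theta .
\]
This tends to zero, since $\theta$ is exponentially small while $L$ and $1/p$ are $2^{o(n)}$. Alice uses the same codebook and the same rule, so the same bound holds for her.
\end{proof}

\section{Converse}\label{sec:conv}

By symmetry it suffices to bound Alice's rate. Fix any code, possibly stochastic, in which she has $M$ messages. Everyone knows $\E x$ and $\E y$ and can subtract them, so we replace $x$ and $y$ by their centered versions. These are independent and satisfy
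\[
\E x=\E y=0,\qquad\E\norm x^2,\ \E\norm y^2\le1,\qquad\norm x,\ \norm y\le2 .
\]
Also, $x$ always lies in a fixed unit ball $\cB(x_0,1)$.

\subsection{Scale-and-babble strategy}

James draws a vector $u$, independent of the users' messages and codewords, with $\E u=0$ and $\E\norm u^2\le\sigma^2$. He computes
\[
\tilde s=au-(1-a)z,\qquad\text{where } a=\frac2{2+\sigma^2}.
\]
If $\norm{\tilde s}^2\le\nu$ he sends $\tilde s$, and Bob receives $a(x+y+u)$. Otherwise he sends $0$. By independence,
\begin{equation}\label{eq:cost}
\E\norm{\tilde s}^2\le a^2\sigma^2+2(1-a)^2=\Bigl(\frac12+\frac1{\sigma^2}\Bigr)^{-1}.
\end{equation}

\subsection{Analysis}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Fix $R>[\frac12\log(\frac12+\frac1\nu)]^+$ and suppose $M\ge2^{nR}$. Choose constants $\sigma,\eps>0$ with
\[
\frac1\nu-\frac12<\frac1{\sigma^2}<\frac{1+\eps}{\sigma^2}<2^{2R}-1,
\]
and let $u$ be uniform on $\cB(0,\sigma)$. The right side of \eqref{eq:cost} is smaller than $\nu$. By Markov's inequality, James sends $\tilde s$ with probability at least some $\kappa>0$ that depends only on $\nu$ and $\sigma$.

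Now consider the experiment in which Bob's decoder is always given $a(x+y+u)$. We claim that it succeeds with probability $o(1)$. We have $\norm{x-x_0+u}^2\le1+\sigma^2+2\ip{x-x_0}u$ and $\E\ip{x-x_0}{u}^2\le\sigma^2/n$. So $x+u$ lies in $\cB^*=\cB(x_0,\sqrt{1+\sigma^2+\eps}\,)$ except with probability $4\sigma^2/(n\eps^2)$.

Condition on Bob's message and codeword. His decoder then divides the values of $x+u$ into disjoint sets $\cD_1,\dots,\cD_M$, one for each output. Given Alice's message, $x+u$ has density at most $1/\vol(\cB(0,\sigma))$. The success probability is thus at most
\[
\frac{4\sigma^2}{n\eps^2}+\frac1M\sum_{m=1}^M\frac{\vol(\cD_m\cap\cB^*)}{\vol(\cB(0,\sigma))}
\le\frac{4\sigma^2}{n\eps^2}+2^{-nR}\Bigl(1+\frac{1+\eps}{\sigma^2}\Bigr)^{n/2}=o(1).
\]
The actual channel agrees with this experiment whenever James sends $\tilde s$. Hence Bob's error probability is at least $\kappa-o(1)$.
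\end{proof}

This completes the proof of Corollary~\ref{cor:cap}.

\subsection{Symmetrization}

\begin{proof}[Proof of Theorem~\ref{thm:zero}]
Write $\nu=\frac23+2\eta$ with $\eta>0$. James draws an independent copy $(m',x')$ of Alice's message and codeword $(m,x)$. He runs the attack above with $u=x'$ and $\sigma=1$, so that $a=2/3$. The energy of $\tilde s$ is
\[
\phi(x,x',y)=\tfrac19\norm{2x'-x-y}^2 .
\]
Let $\cE$ be the event that $m\ne m'$ and that $\phi(x,x',y)$ and $\phi(x',x,y)$ are both at most $\nu$. On $\cE$, Bob receives $\frac23(x+x'+y)$. Exchanging $(m,x)$ with $(m',x')$ preserves this vector, the event $\cE$ and the joint distribution. So Bob errs with probability at least $\frac12\Pr[\cE]$, and it remains to bound $\Pr[\cE]$ from below.

Given $y$, assign to $x$ the label $\lfloor\norm{x-y}^2/(3\eta)\rfloor$. There are at most $J=1+16/(3\eta)$ labels. Let $\cA$ be the set of triples $(x,x',y)$ such that $x$ and $x'$ have the same label and $\phi(x,x',y)\le\frac23+\eta$. Both energies are at most $\nu$ on $\cA$, because
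\[
\phi(x',x,y)-\phi(x,x',y)=\tfrac13\bigl(\norm{x-y}^2-\norm{x'-y}^2\bigr).
\]

Given $(x,y)$, let $\pi$ be the probability that $x'$ gets the label of $x$, and let $x''$ be distributed as $x'$ conditioned on this event. Given $y$ and the label, the vectors $x$ and $x''$ are independent and identically distributed. Thus $\E\ip x{x''}\ge0$, and $(x'',y)$ has the same law as $(x,y)$. Expanding the square gives $\E\,\phi(x,x'',y)\le(4+1+1)/9=2/3$. By Markov's inequality, $(x,x'',y)\in\cA$ with probability at least $\kappa=\eta/(\frac23+\eta)$.

For each $y$, the labels of probability less than $\kappa/(2J)$ have total probability at most $\kappa/2$. So $\Pr[\pi<\kappa/(2J)]\le\kappa/2$, and
\[
\Pr[(x,x',y)\in\cA]=\E\bigl[\pi\,\mathbf 1\{(x,x'',y)\in\cA\}\bigr]\ge\frac\kappa{2J}\cdot\frac\kappa2 .
\]
Hence $\Pr[\cE]\ge\kappa^2/(4J)-1/M$, which stays bounded away from zero as $M\to\infty$.
\end{proof}

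\section{Concluding remarks and open problems}\label{sec:end}

\begin{itemize}
\item For $\snr>1/2$ with $\snr\ne3/2$, the capacity found here equals that of the one-way channel of~\cite{CN}, whose jammer sees nothing, at signal-to-noise ratio $\snr-\frac12$. In this sense, seeing the sum is worth one half of a unit of $\snr$ to James.
\item The capacity jumps from $0$ to half a bit at $\snr=3/2$. The proofs of Theorems~\ref{thm:ach} and~\ref{thm:zero} both need some slack, and we do not know the value at the jump.
\item Our decoding graph uses the symmetry between the users. It would be interesting to find the exact thresholds when their powers, or the jamming powers they face, are different.
\end{itemize}

\end{document}
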